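\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\RAT}{\mathrm{RAT}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\one}{\mathbf{1}}

\title{Lower Bounds and Optimal Constants for Truthful Assignment with Independent Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the assignment problem, $n$ items are allocated without payments to $n$ agents with private unit-range values. Gao and Zhang showed, under a variance condition, that when the values are independent (not necessarily identically distributed) with average expectation at least $\mu$, the average-case approximation ratio of \emph{Random Priority} is at most $1/\mu$ as $n\to\infty$. We ask how far this bound can be improved by mechanisms that are truthful in expectation and may know $\mu$, but not the distributions.

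We prove that every such mechanism has ratio at least $1/\sqrt{\mu}$ for $\mu\le 1/4$, at least $1+1/(4\mu)$ for $1/4\le\mu\le3/4$, and at least $1/\mu$ for $\mu\ge3/4$. The ratio of Random Priority is exactly $\min\{1/\mu,\sqrt{2/\mu}\}$, and it is optimal among these mechanisms \emph{if and only if} $\mu\ge 3/4$. A new truthful mechanism matches our lower bound to within a factor $1+o(1)$ as $\mu\to0$. It also settles the leading constant in the worst case: the best ratio of a truthful mechanism is $(1/4+o(1))\sqrt n$, asymptotically a factor $2\sqrt2$ below that of Random Priority.
\end{abstract}

\section{Introduction}
A mechanism that cannot use payments has to give up some welfare in order to make truth-telling a dominant strategy. The approximation ratio measures this loss. An upper bound on the ratio of one mechanism leaves two questions open: whether the analysis can be improved, and whether the mechanism can be.

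We study both questions for the \emph{assignment problem}, in which each of $n$ agents must receive one of $n$ items. Its standard mechanism, \emph{Random Priority}, lets the agents choose items in a uniformly random order. For unit-range values its worst-case ratio is $\Theta(\sqrt n)$, and no truthful mechanism has a smaller order of growth \cite{FFZ}. Its average-case ratio is bounded by a constant for uniform values \cite{DGZ}. Gao and Zhang \cite{GZ} extended this to independent values. If the expectations average to at least a constant $\mu>0$ and the variances sum to $\omega(n)$, their bound tends to $1/\mu$. They asked for tighter bounds.

We work in their model of independent but not necessarily identical values, with $n\to\infty$. Mechanisms may depend on $n$ and $\mu$, but not on the distributions, and truthfulness is in expectation. For $0<\mu<1$, let
\[
\rho(\mu)=\min\left\{\frac1\mu,\sqrt{\frac2\mu}\right\},
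\qquad
\ell(\mu)=\begin{cases}
1/\sqrt\mu, & \mu\le 1/4,\\
1+1/(4\mu), & 1/4\le\mu\le3/4,\\
1/\mu, & \mu\ge 3/4.
\end{cases}
\]
Our results are as follows.
\begin{itemize}
\item Every truthful mechanism has average-case ratio at least $\ell(\mu)$ (Theorem \ref{thm:lower}). Hence no truthful mechanism improves the bound of \cite{GZ} when $\mu\ge3/4$.
\item The threshold $3/4$ is exact. Random Priority has ratio $\rho(\mu)$, which no ordinal mechanism improves (Theorem \ref{thm:rp}). For every $\mu<3/4$, some truthful mechanism has a strictly smaller ratio (Theorem \ref{thm:threshold}).
\item The lower bound is asymptotically exact as $\mu\to0$. A truthful mechanism that we call \emph{Rationed Priority} has ratio $\mu^{-1/2}+O(\mu^{-1/3})$ (Theorem \ref{thm:rat}).
\item The best worst-case ratio of a truthful mechanism lies between $(\sqrt n-1)/4$ and $\sqrt n/4+O(n^{1/3})$ (Theorems \ref{thm:lower} and \ref{thm:rat}). For Random Priority, and for the best ordinal mechanism, it is $\sqrt{n/2}+O(1)$ (Theorem \ref{thm:rp}).
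\end{itemize}
Our hard distributions satisfy both conditions of \cite{GZ}, and our upper bounds need no condition on the variances. For a fixed $\mu<3/4$ we do not determine the best truthful ratio exactly. It lies in $[\ell(\mu),\rho(\mu))$, and the two endpoints differ by a factor of at most $\sqrt2$.

The idea behind Rationed Priority is that Random Priority gives away contested items too early. If $k$ items are in demand, they can be gone after $k$ rounds, and an agent who arrives in one of these rounds finds only half of them on average. Rationed Priority releases each item gradually and lets an agent take only a small fraction of the current stock of one item. Popular items are then offered in small lots, so the reciprocal of the lot size acts as a price. These prices turn out to be accurate enough to give the optimal leading constants.

\subsection{Related Work}
Filos-Ratsikas, Frederiksen and Zhang \cite{FFZ} proved worst-case lower bounds of $\sqrt n/16$ for truthful mechanisms and $\sqrt n/20$ for ordinal mechanisms. They also showed that for $n=3$ a truthful cardinal mechanism beats all ordinal ones. Our worst-case lower bounds are sharpened versions of their constructions. Adamczyk, Sankowski and Zhang \cite{ASZ} proved that Random Priority has welfare at least $\nu^2/(en)$, where $\nu$ is the optimal welfare, and deduced the worst-case upper bound $\sqrt{en}$. Their inequality, combined with the fact that Random Priority does no worse than a uniformly random assignment, already gives $\sqrt{e/\mu}$ in our setting. They also gave instances with values in $[0,1]$ on which a truthful mechanism obtains at most about $\nu^2/n$. Both papers use the fact that an agent with little at stake can imitate one with much at stake, and so do we.

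Our analysis of Random Priority is a weighted form of the insertion argument of Bhalgat, Chakrabarty and Khanna \cite{BCK}, who proved that its ordinal welfare factor is asymptotically $1/2$. For identically distributed values, Caragiannis, Gkatzelis and Homrighausen \cite{CGH} recently proved a distortion lower bound of $e/(e-1)$ for ordinal mechanisms. Our lower bounds use non-identical distributions and do not apply to that case.

Pricing probability shares goes back to Hylland and Zeckhauser \cite{HZ}, whose mechanism is not truthful. Abebe, Cole, Gkatzelis and Hartline \cite{ACGH} gave a truthful cardinal mechanism that beats all ordinal mechanisms against a different benchmark, the Nash bargaining solution. We borrow their device of serving a random subset of the agents and completing their lotteries with the uniform lottery. Setting prices from a random sample, as we do in Section \ref{sec:threshold}, is standard in auction design \cite{GHKSW}.

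\section{Preliminaries}
There are $n\ge4$ agents and $n$ items. An \emph{instance} is a matrix $A=[a_{ij}]$ whose row $a_i$ lists the values of agent $i$. Values are \emph{unit-range}: $\max_j a_{ij}=1$ and $\min_j a_{ij}=0$ for all $i$. A mechanism $\M$ specifies, for each $n$, a measurable map from instances to doubly stochastic matrices $X$. By the Birkhoff--von Neumann Theorem, $X$ can be implemented as a lottery over assignments. The row $x_i$ is the \emph{lottery} of agent $i$, her utility is $u_i=a_i\cdot x_i$, and the social welfare is $SW_\M(A)=\sum_i u_i$. We write $\one/n$ for the uniform lottery.

A mechanism is \emph{truthful} if no agent can increase her utility by reporting a different row, whatever the others report. It is \emph{ordinal} if its output depends only on the agents' rankings. Random Priority (RP) has both properties. We let it break ties by item index.

Given an instance, fix an optimal assignment $i\mapsto o(i)$ and write
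\[
v_i=a_{i,o(i)},\qquad \nu=SW_{\mathrm{OPT}}(A)=\sum_i v_i,\qquad
\bar a_i=\frac1n\sum_j a_{ij},\qquad U=\sum_i\bar a_i .
\]
The quantity $U$ is the welfare of a uniformly random assignment, so $1\le U\le\nu\le n$. The worst-case ratio, and the average-case ratio under a distribution $D$, are
\[
r_{\text{worst}}(\M)=\sup_A\frac{\nu}{SW_\M(A)},
\qquad
r_{\text{average}}(\M,D)=\E_{A\sim D}\left[\frac{\nu}{SW_\M(A)}\right].
\]

As in \cite{GZ}, we consider distributions in which each row has one entry preset to $1$ and one preset to $0$, and all other entries are independent random variables in $[0,1]$. Let $\mathcal D_n(\mu)$ consist of those with $n^{-2}\sum_{i,j}\E[a_{ij}]\ge\mu$. The average-case ratio referred to in the introduction is
\[
R(\M,\mu)=\limsup_{n\to\infty}\ \sup_{D\in\mathcal D_n(\mu)} r_{\text{average}}(\M,D),\qquad 0<\mu<1 .
\]

For lower bounds we use Jensen's inequality: if $\nu\ge\nu_0$ almost surely under $D$, then
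\begin{equation}\label{eq:jensen}
r_{\text{average}}(\M,D)\ge \nu_0/\E[SW_\M(A)].
\end{equation}
For upper bounds it is enough to consider \emph{typical} instances, those with $U\ge\mu n-\sqrt n$.

\begin{lemma}\label{lem:typical}
If $SW_\M(A)$ is bounded below by a positive constant over all $n$ and $A$, then
\[
R(\M,\mu)\le\limsup_{n\to\infty}\ \sup_{A\text{ typical}}\frac{\nu}{SW_\M(A)} .
\]
\end{lemma}
\begin{proof}
Under any $D\in\mathcal D_n(\mu)$, the variable $nU$ is a sum of $n^2$ independent variables in $[0,1]$ and has expectation at least $\mu n^2$. By Hoeffding's inequality, it falls $n^{3/2}$ or more below its expectation with probability at most $e^{-2n}$. The ratio is always $O(n)$, so atypical instances contribute $O(ne^{-2n})$.
\end{proof}

\section{Random Priority and Ordinal Mechanisms}
We begin with the exact ratio of RP, which is the baseline for the later sections.

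\begin{lemma}\label{lem:rp}
On every instance, $SW_\RP\ge U$ and $SW_\RP\ge 1+\dfrac{((\nu-2)^+)^2}{2n}$, where $z^+=\max\{z,0\}$.
\end{lemma}
\begin{proof}
An agent in position $t$ receives one of her $t$ best items. Averaging over $t$ gives $u_i\ge\bar a_i$, and hence the first bound, which is well known \cite{FFZ}.

For a sequence $\sigma$ of distinct agents, let $T(\sigma)$ be the set of items taken when they choose in that order. If $\sigma'$ is a subsequence of $\sigma$, then $T(\sigma')\subseteq T(\sigma)$. This follows by induction along $\sigma$: if an agent takes $j$ in the run of $\sigma'$, then at her turn in the run of $\sigma$, item $j$ is either already taken or is her best available item.

Let $\pi$ be a uniformly random order. Given that $i$ has position $t$, her predecessors are distributed as the first $t-1$ entries of $\pi$ after $i$ is deleted. These entries form a subsequence of $(\pi_1,\dots,\pi_t)$. Therefore
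\[
\sum_i\Pr\{o(i)\text{ is taken before $i$ chooses}\mid \pi_t=i\}
\le\sum_i\Pr\{o(i)\in T(\pi_1,\dots,\pi_t)\}=t .
\]
Agent $i$ obtains at least $v_i$ if $o(i)$ is available, and $v_i\le1$. So the agent in position $t$ has expected utility at least $(\nu-t)^+/n$. The agent in position $1$ has utility $1$. Finally, $\sum_{t=2}^n(\nu-t)^+\ge\int_2^{n+1}(\nu-t)^+\,dt=((\nu-2)^+)^2/2$.
\end{proof}

\begin{theorem}\label{thm:rp}
For every $\mu\in(0,1)$ we have $R(\RP,\mu)=\rho(\mu)$, and $R(\M,\mu)\ge\rho(\mu)$ for every ordinal mechanism $\M$. Moreover, $r_{\mathrm{worst}}(\RP)\le\sqrt{n/2}+2$, and $r_{\mathrm{worst}}(\M)\ge\sqrt{n/2}-1/2$ for every ordinal $\M$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $W=SW_\RP$. Lemma \ref{lem:rp} gives $W\ge U$ and $\nu\le2+\sqrt{2n(W-1)}$. Since $\sqrt{W-1}\le W/2$, the worst-case bound follows. Also,
\begin{equation}\label{eq:rp}
\frac{\nu}{W}\le\min\left\{\frac nU,\ \frac2U+\sqrt{\frac{2n}U}\right\}\le\rho(\mu)+o(1)
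\end{equation}
on typical instances. Now apply Lemma \ref{lem:typical}.

\emph{Average-case lower bound.} Fix $\mu'\in(\mu,1)$ and a large integer $L$, and put $f=\min\{1,\sqrt{2\mu'}\}$. Choose integers $s_1,\dots,s_L$ with
\[
b\le s_b\le L,\qquad \frac{f^2}{L^2}\sum_b s_b=\mu'+O(1/L).
\]
This is possible because $\sum_b s_b$ can be any integer from $L(L+1)/2$ to $L^2$. Let $g=\lfloor fn/L\rfloor$. Divide the first $gL$ items into consecutive blocks $1,\dots,L$ of size $g$, and put any remaining items in block $L+1$. Let $b(j)$ be the block of item $j$.

For each $b\le L$, give $g$ agents the \emph{threshold} $s_b$. All remaining agents have threshold $0$. Preset $a_{i1}=1$ and $a_{in}=0$. If agent $i$ has threshold $s$, her other values are
\[
a_{ij}=\Big(1-\frac1L\Big)\one[b(j)\le s]+\frac{L+1-b(j)+\xi_{ij}}{L(L+1)},
\]
where the $\xi_{ij}$ are independent and uniform on $[0,1]$. The second term lies in $[0,1/L]$. The average expectation is $\mu'+O(1/L)+o(1)$, so the distribution belongs to $\mathcal D_n(\mu)$ for large $L$ and $n$. Assigning block $b$ to the $b$-th group of agents shows that $\nu\ge(1-1/L)gL-1$.

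Almost surely, each agent ranks item $1$ first, item $n$ last, and the other items by block and then by $\xi_{ij}$. So the output of an ordinal mechanism does not depend on the thresholds. Distribute the thresholds among the agents uniformly at random. The recipient of each item then has a uniformly random one of the $n$ thresholds, and
\[
\E[SW_\M]\le\frac{g^2}{n}\sum_b s_b+\frac nL+1=(\mu'+O(1/L)+o(1))\,n .
\]
Some fixed placement of the thresholds satisfies the same bound. Applying \eqref{eq:jensen} and letting $n\to\infty$ and then $L\to\infty$, we get $R(\M,\mu)\ge f/\mu'=\rho(\mu')$. Let $\mu'$ decrease to $\mu$.

\emph{Worst-case lower bound.} Let $k=\lfloor\sqrt{2n}\rfloor$. Give $k$ agents the thresholds $1,\dots,k$, and give the others threshold $1$. Every agent ranks the items strictly in the order $1,\dots,n$, and an agent with threshold $s$ has values within $\varepsilon$ of $\one[j\le s]$. Then $\nu\ge k-n\varepsilon$. By the same averaging, some placement of the thresholds gives
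$SW_\M\le1+k(k-1)/(2n)+n\varepsilon\le2+n\varepsilon$. Letting $\varepsilon\to0$ gives $r_{\text{worst}}(\M)\ge k/2$.
\end{proof}

\section{Lower Bounds for All Truthful Mechanisms}
A cardinal mechanism can see which agents have the most at stake, so we must now use incentives. We use two kinds of agents who, up to noise and the preset entries, have the same preferences over lotteries.

\begin{lemma}\label{lem:hard}
Fix $f\in(0,1)$, $c\in[0,1]$ and $\varepsilon\in(0,1/10)$, and let $\mu'=f^2+(1-f)c$. For every truthful $\M$ and all large $n$, there is a distribution of the form considered in Section 2 such that
\[
\frac1{n^2}\sum_{i,j}\E[a_{ij}]\ge\mu'-O(\varepsilon),\qquad
\E[SW_\M]\le(\mu'+O(\varepsilon))\,n,
\]
and $\nu\ge(f+(1-f)c-O(\varepsilon))\,n$ always. The implied constants are absolute.
\end{lemma}
\begin{proof}
Let $k=\lfloor fn\rfloor$, $K=\{1,\dots,k\}$ and $c'=\varepsilon+(1-3\varepsilon)c$. Preset $a_{i1}=1$ and $a_{in}=0$. For the other entries, let
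\[
a_{ij}=\begin{cases}
\varepsilon+(1-2\varepsilon)\one[j\in K]+\xi_{ij}, & \text{if $i$ is \emph{keen}},\\
c'+\varepsilon\,\one[j\in K]+\xi_{ij}, & \text{if $i$ is \emph{mild}},
\end{cases}
\]
where the $\xi_{ij}$ are independent and uniform on $[-\varepsilon^2,\varepsilon^2]$. These entries lie in $(0,1)$. Let $D_T$ be the distribution in which $T$ is the set of keen agents. For a lottery $x$, write $x(K)=\sum_{j\in K}x_j$. Let $\phi(s)$ be the expected number of items of $K$ that $\M$ gives to keen agents, when $T$ is a uniformly random set of size $s$ and $A\sim D_T$.

Draw a uniform set $T$ of size $k$ and a uniform agent $i\in T$. Draw $A'\sim D_{T\setminus\{i\}}$, and obtain $A$ by redrawing row $i$ as a keen row. Let $x'$ and $x$ be the lotteries of $i$ on $A'$ and $A$. Given $(T,A)$, agent $i$ is uniform among the $k$ keen agents. Given $(T\setminus\{i\},A')$, she is uniform among the $n-k+1$ mild agents. Hence
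\[
\E[x(K)]=\frac{\phi(k)}k,\quad
\E[x'(K)]=\frac{k-\phi(k-1)}{n-k+1},\quad
\E[x_n]\le\frac1k,\quad
\E[x'_1]\le\frac1{n-k+1}.
\]
Truthfulness at $A'$ gives the middle inequality in
\[
c'+\varepsilon x(K)-\varepsilon^2-x_n\ \le\ a'_i\cdot x\ \le\ a'_i\cdot x'\ \le\ c'+\varepsilon x'(K)+\varepsilon^2+x'_1 .
\]
Taking expectations and dividing by $\varepsilon$, we obtain for large $n$ that
\begin{equation}\label{eq:phi}
\frac{\phi(k)}k\le\frac{k-\phi(k-1)}{n-k+1}+3\varepsilon .
\end{equation}
If $\phi(k-1)\ge k(k-1)/n$, the right side of \eqref{eq:phi} is at most $k/n+3\varepsilon$. So $\phi(s)\le k^2/n+3\varepsilon n$ holds for at least one $s\in\{k-1,k\}$. Fix a set $T$ of this size for which, under $D_T$, the keen agents receive at most $k^2/n+3\varepsilon n$ items of $K$ in expectation.

Apart from the preset entries, keen values are within $2\varepsilon$ of $\one[j\in K]$, and mild values are within $3\varepsilon$ of $c$. This gives the bound on the average expectation. Items $1$ and $n$ affect the welfare of any allocation by at most $2$. Thus
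\[
\E[SW_\M]\le k^2/n+(n-s)c+O(\varepsilon n)+2 ,
\]
while any assignment that gives each keen agent an item of $K$ has welfare at least $s+(n-s)c-O(\varepsilon n)-2$. The lemma follows.
\end{proof}

Here, as in the proof of Theorem \ref{thm:rp}, every entry that is not preset is uniform on an interval whose length does not depend on $n$. So the variances sum to $\Theta(n^2)$, and the conditions of \cite{GZ} hold.

\begin{theorem}\label{thm:lower}
Every truthful mechanism $\M$ satisfies $R(\M,\mu)\ge\ell(\mu)$ for all $\mu\in(0,1)$, and $r_{\mathrm{worst}}(\M)\ge(\sqrt n-1)/4$.
\end{theorem}
\begin{proof}
Fix $\mu'\in(\mu,1)$, and choose $f$ and $c$ with $f^2+(1-f)c=\mu'$ as follows.
\[
\begin{array}{c|c|c|c}
\text{range} & f & c & f+(1-f)c\\ \hline
\mu'\le1/4 & \sqrt{\mu'} & 0 & \sqrt{\mu'}\\
1/4\le\mu'\le3/4 & 1/2 & 2\mu'-1/2 & \mu'+1/4\\
\mu'\ge3/4 & 1/2-\sqrt{\mu'-3/4} & 1 & 1
\end{array}
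\]
For small $\varepsilon$, the distribution of Lemma \ref{lem:hard} belongs to $\mathcal D_n(\mu)$. Applying \eqref{eq:jensen} and letting $n\to\infty$ and then $\varepsilon\to0$ gives $R(\M,\mu)\ge(f+(1-f)c)/\mu'=\ell(\mu')$. Let $\mu'$ decrease to $\mu$.

For the worst case, let $k=\lfloor\sqrt n\rfloor$. Every agent has value $1$ for item $1$. Each of the items $2,\dots,k+1$ is worth $1$ to a keen agent and $1/k$ to a mild agent. All other values are $0$. The mild row sums to $2$, so the mild agents together obtain at most $2$ in any allocation.

Choose a uniform set of $k$ keen agents and a uniform member $i$ of it. If $i$ is made mild, she is uniform among the $n-k+1$ mild agents, so her expected utility is at most $2/(n-k+1)$. By truthfulness, this also bounds the expected value, under the mild row, of the lottery that she receives when she is keen. The keen row is entrywise at most $k$ times the mild row. Hence, for some set of $k$ keen agents,
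\[
SW_\M\le2+\frac{2k^2}{n-k+1}\le\frac{4n}{n-k+1}.
\]
On this instance $\nu=k+1\ge\sqrt n$. The ratio is therefore at least $\frac{\sqrt n}4\big(1-\frac{k-1}n\big)\ge\frac{\sqrt n-1}4$.
\end{proof}

\section{Matching the Leading Constants}
We now show that the leading constants in the bounds $1/\sqrt\mu$ and $\sqrt n/4$ cannot be raised.

\paragraph{Rationed Priority (RAT).}
The parameter is an integer $m$ with $1\le m\le n/2$. Put $\delta=m/n$ and $\gamma=(1-\delta)/m$. Every item has a \emph{stock}, initially $0$. Draw a uniformly random order $\pi$ of the agents. In each round $t=1,\dots,m$, do the following.
\begin{enumerate}
\item Add $\gamma$ to every stock. The \emph{lot} $w_{tj}$ of item $j$ is $2\delta$ times its stock.
\item Agent $i=\pi_t$ picks an item $j$ that maximizes $w_{tj}(a_{ij}-\bar a_i)$, with ties broken by index. Her lottery puts weight $w_{tj}$ on item $j$ and weight $1-w_{tj}$ on the uniform lottery.
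\item Subtract $w_{tj}$ from the stock of the picked item $j$.
\end{enumerate}
What remains of each item is divided equally among the other $n-m$ agents.

The lots use at most $m\gamma=1-\delta$ of any item, and the uniform parts use at most $m/n=\delta$. So the remainders are nonnegative. They sum to $n-m$, and the output is doubly stochastic.

The mechanism is truthful for every fixed $\pi$. Each of the first $m$ agents receives her best lottery from a menu that does not depend on her report, and the other reports are ignored.

The first step of the analysis shows that the average lot of an item is at least roughly the reciprocal of the demand for it, however that demand is spread over time.

\begin{lemma}\label{lem:lots}
If item $j$ is picked $N_j$ times in a run of RAT, then
\[
\frac1m\sum_{t=1}^m w_{tj}\ge\frac{(1-\delta)^2}{N_j+1/\delta}.
\]
\end{lemma}
\begin{proof}
Drop the index $j$. Let $h_t$ be the stock after step 1 of round $t$, and let $g_t$ be the stock at the end of that round, with $g_0=0$. Let $P$ be the set of rounds in which the item is picked, and put $\kappa=(1-\delta)/\delta$.

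Since $h_t=g_{t-1}+\gamma$, we have $h_t^2-g_{t-1}^2\le2\gamma h_t=\kappa w_t/m$. For $t\in P$ we have $g_t=(1-2\delta)h_t$, so $h_t^2-g_t^2=\kappa w_t^2$. For $t\notin P$ we have $g_t=h_t$. Summing over the rounds gives
\[
\kappa\sum_{t\in P}w_t^2+g_m^2=\sum_{t=1}^m(h_t^2-g_{t-1}^2)\le\frac\kappa m\sum_{t=1}^m w_t .
\]
Everything added to the stock is either picked or left at the end, so $\sum_{t\in P}w_t+g_m=1-\delta$. By the Cauchy--Schwarz inequality,
\[
(1-\delta)^2\le\Big(\frac N\kappa+1\Big)\Big(\kappa\sum_{t\in P}w_t^2+g_m^2\Big)\le(N+\kappa)\cdot\frac1m\sum_{t=1}^m w_t .
\]
It remains to note that $\kappa\le1/\delta$.
\end{proof}

Put $\lambda=(1-\delta)^3$ and $C=\delta^{-2}$. The next lemma turns the expected demands into prices.

\begin{lemma}\label{lem:prices}
On every instance, the utilities under RAT satisfy $u_i\ge\bar a_i$ for all $i$. Moreover, there are $q_1,\dots,q_n\ge0$ with $\sum_jq_j=n$ such that
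\begin{equation}\label{eq:price}
u_i\ge\frac{\lambda\,a_{ij}}{q_j+C}\qquad\text{for all }i,j .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal E_i$ be the event that $i$ is not among the first $m$ agents. It has probability $1-\delta$. The lots of round $t$ are determined by $(\pi_1,\dots,\pi_{t-1})$. Whether we condition on $\pi_t=i$ or on $\mathcal E_i$, this is a uniform sequence of distinct agents other than $i$. So the lots of round $t$ have the same distribution under both conditions.

Let $\beta_{it}=\max_jw_{tj}(a_{ij}-\bar a_i)$. If $\pi_t=i$, then agent $i$ obtains $\bar a_i+\beta_{it}$. On $\mathcal E_i$, she values the lottery handed out in round $t$ at no more than $\bar a_i+\beta_{it}$. Her values for all the items sum to $n\bar a_i$, so her share of the remainder is worth at least $\bar a_i-\frac1{n-m}\sum_t\beta_{it}$. Therefore
\[
u_i\ge\bar a_i+\frac1n\sum_{t=1}^m\E[\beta_{it}\mid\pi_t=i]-\frac1n\sum_{t=1}^m\E[\beta_{it}\mid\mathcal E_i]=\bar a_i .
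\]

Next, let $q_j=\E[N_j]/\delta$. Since $\sum_jN_j=m$, we have $\sum_jq_j=n$. If $\pi_t=i$, then agent $i$ obtains at least $w_{tj}a_{ij}$. By Lemma \ref{lem:lots} and Jensen's inequality,
\[
u_i\ge\frac{a_{ij}}n\sum_{t=1}^m\E[w_{tj}\mid\pi_t=i]
=\delta a_{ij}\,\E\Big[\frac1m\sum_{t=1}^mw_{tj}\ \Big|\ \mathcal E_i\Big]
\ge\frac{\delta(1-\delta)^2a_{ij}}{\E[N_j\mid\mathcal E_i]+1/\delta}.
\]
Substituting $\E[N_j\mid\mathcal E_i]\le\delta q_j/(1-\delta)$ gives \eqref{eq:price}.
\end{proof}

\begin{theorem}\label{thm:rat}
The truthful mechanism RAT has the following guarantees.
\begin{enumerate}
\item[(a)] Fix $\delta_0\in(0,1/2]$ and let $m=\max\{1,\lfloor\delta_0n\rfloor\}$. For every $\mu\in(0,1)$,
\[
R(\RAT,\mu)\le\frac1{(1-\delta_0)^{3/2}\sqrt\mu}+\frac1{(1-\delta_0)^3\delta_0^2}.
\]
For $\delta_0=\mu^{1/6}/2$, this is $\mu^{-1/2}+O(\mu^{-1/3})$.
\item[(b)] For $m=\lfloor n^{5/6}/2\rfloor$, we have $r_{\mathrm{worst}}(\RAT)\le\sqrt n/4+O(n^{1/3})$.
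\end{enumerate}
\end{theorem}
\begin{proof}
Let $W=SW_\RAT$. Lemma \ref{lem:prices} gives $W\ge U\ge1$ and
\begin{equation}\label{eq:vi}
v_i\le\min\{1,\ u_i(q_{o(i)}+C)/\lambda\}.
\end{equation}
We use twice the inequality $\min\{1,y+y'\}\le\sqrt y+y'$ for $y,y'\ge0$.

(a) By \eqref{eq:vi}, $v_i\le\sqrt{u_iq_{o(i)}/\lambda}+Cu_i/\lambda$. Summing and applying the Cauchy--Schwarz inequality gives $\nu\le\sqrt{nW/\lambda}+CW/\lambda$. Hence
\[
\frac\nu W\le\sqrt{\frac n{\lambda U}}+\frac C\lambda ,
\]
and the claim follows from Lemma \ref{lem:typical}.

(b) Let $Q=q_{j^*}$ be the largest price, and let $z=\lambda/(Q+C)$. Every agent has value $1$ for some item, so \eqref{eq:price} gives $u_i\ge z$ for all $i$. In particular, $nz\le W$. By \eqref{eq:vi},
\[
v_i\le\sqrt{\frac{(u_i-z)q_{o(i)}}\lambda}+\frac{zq_{o(i)}+Cu_i}\lambda .
\]
We use this for the agents with $o(i)\ne j^*$, whose prices $q_{o(i)}$ sum to $n-Q$. For the remaining agent we use $v_i\le1$. By the Cauchy--Schwarz inequality,
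\begin{equation}\label{eq:worst}
\nu\le1+\sqrt{\frac{(W-nz)(n-Q)}\lambda}+\frac{(1+C)W}\lambda .
\end{equation}
Put $y=(Q+C)/(n+C)$ and $B=\lambda n/(n+C)$, so that $B\le1\le W$. Then $nz=B/y$ and $n-Q=(n+C)(1-y)$. Moreover,
\[
\Big(W-\frac By\Big)(1-y)=W+B-Wy-\frac By\le\big(\sqrt W-\sqrt B\big)^2\le\frac{W^2}{16B}.
\]
The last step uses $0\le\sqrt W-\sqrt B\le W/(4\sqrt B)$, whose upper bound is a rearrangement of $(\sqrt W-2\sqrt B)^2\ge0$. Substituting into \eqref{eq:worst} gives
\[
\frac\nu W\le\frac{n+C}{4\lambda\sqrt n}+1+\frac{1+C}\lambda .
\]
For our choice of $m$ we have $1/\lambda=1+O(n^{-1/6})$ and $C=O(n^{1/3})$, which proves the claim.
\end{proof}

\section{The Threshold for Optimality of Random Priority}\label{sec:threshold}
Theorem \ref{thm:rat} improves on RP only when $\mu$ is small. To reach every $\mu<3/4$, we let some agents trade part of the uniform lottery. The price of an item is an estimate of its average value, so the agents who take the other side of the trades lose almost nothing in total.

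\paragraph{Sampled Prices (SP).}
The parameter is an integer $s$ with $1\le s\le n/6$. Order the agents uniformly at random. Call the first $s$ of them \emph{reporters}, the next $s$ \emph{traders}, and the rest \emph{holders}.
\begin{enumerate}
\item Every reporter receives $\one/n$. The price vector $p$ is the average of their rows.
\item Start with $d=0\in\mathbb R^n$. Item $j$ is \emph{closed} if $d_j\ge1/3$, and \emph{open} otherwise. Each trader $i$ in turn selects a lottery $y$ that maximizes $a_i\cdot y$ subject to
\[
p\cdot y\le p\cdot\one/n,\qquad y_j=1/n\ \text{ for every closed }j ,
\]
with ties broken lexicographically. She receives $\one/n+(y-\one/n)/3$, and $(y-\one/n)/3$ is added to $d$.
\item What remains of each item is divided equally among the holders.
\end{enumerate}

The uniform lottery is always on the menu. At all times $-s/(3n)\le d_j\le2/3$, so the remainder $1-2s/n-d_j$ of item $j$ is nonnegative. The output is thus doubly stochastic. The mechanism is truthful, because a reporter's lottery is fixed, a trader's menu does not depend on her report, and a holder's report is ignored.

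Define
\[
F(z)=\max_{0\le x\le1/2}(2xz-x^2)=\begin{cases}z^2,&0\le z\le1/2,\\ z-1/4,&1/2\le z\le1.\end{cases}
\]

\begin{lemma}\label{lem:sp}
On every instance,
\[
SW_\SP\ge U+\frac s{3n}\big(nF(\nu/n)-U-4s\big)^+-\frac n{\sqrt s}.
\]
\end{lemma}
\begin{proof}
Fix a trading round and condition on the agents who come before it. Let $O$ be the set of open items. A closed item has total weight at least $1$ in the lotteries selected so far, so $|O|\ge n-s$. Let $j_0$ be a cheapest open item, and let $\bar p$ be the average price of the open items. For $j\in O$, put $q_j=(p_j-p_{j_0})/(\bar p-p_{j_0})$, or $q_j=0$ if $\bar p=p_{j_0}$. Then $q_j\ge0$ and $\sum_{j\in O}q_j\le n$.

For $j\in O$, consider the lottery that puts $1/n$ on each closed item, a fraction $\min\{1,1/q_j\}$ of the remaining weight $|O|/n$ on $j$, and the rest on $j_0$. Here $1/0=\infty$. The open part of this lottery costs at most $\bar p\,|O|/n$, so the lottery is on the menu.

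For every agent $i$, let $V_i\in[\bar a_i,1]$ be the value to her of the best lottery on the current menu. For $x\in[0,1/2]$ and $q\ge0$, we have $\min\{1,1/q\}\ge2xq^0-x^2q=2x-x^2q$. Hence
\[
V_i\ge 2xv_i-x^2q_{o(i)}-s/n\qquad\text{if }o(i)\in O .
\]
For the at most $s$ other agents, $V_i\ge0\ge2xv_i-1$. Summing over $i$ and maximizing over $x$, we obtain
\[
\sum_i(V_i-\bar a_i)\ge nF(\nu/n)-U-2s .
\]
Each term on the left lies in $[0,1]$, and the current trader is uniform on a set that omits at most $2s$ agents. So her expected value of $V_i-\bar a_i$ is at least $(nF(\nu/n)-U-4s)^+/n$. Her gain over the uniform lottery is one third of $V_i-\bar a_i$. Summing over the $s$ traders gives the middle term of the lemma.

Let $p'$ be the average row of the holders. Relative to the uniform lottery, the holders lose $p'\cdot d$ in total. Since $p\cdot d\le0$ and $|d_j|\le1$, this is at most $\sum_j|p'_j-p_j|$. Each of $p_j$ and $p'_j$ is the mean of a sample of size at least $s$, drawn without replacement from column $j$. They have the same expectation, and each has variance at most $1/(4s)$. Thus $\E|p'_j-p_j|\le1/\sqrt s$, which gives the last term.
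\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\mu\in(0,1)$. There is a truthful mechanism $\M$ with $R(\M,\mu)<R(\RP,\mu)$ if and only if $\mu<3/4$.
\end{theorem}
\begin{proof}
For $\mu\ge3/4$ we have $\ell(\mu)=\rho(\mu)$, so Theorems \ref{thm:rp} and \ref{thm:lower} exclude such a mechanism.

Let $\mu<3/4$. Put $z_*=\min\{1,\sqrt{2\mu}\}$ and $\rho=\rho(\mu)=z_*/\mu$. We claim that $F(z_*)>\mu$. For $\mu\le1/8$, we have $F(z_*)=2\mu$. For $1/8\le\mu\le1/2$, we have $F(z_*)-\mu=z_*-1/4-z_*^2/2\ge1/8$. For $\mu\ge1/2$, we have $F(z_*)=3/4$. This proves the claim.

So we can choose $z_0\in(0,z_*)$ and $\eta\in(0,1/6)$ with $F(z_0)\ge\mu+5\eta$. Next, choose $z_1>z_*$ so close to $z_*$ that
\[
\rho':=\max\left\{\frac{z_0}\mu,\ \frac{z_1}{\mu+\eta^2/3}\right\}<\rho .
\]
Finally, choose $\alpha\in(0,1)$ with $(1-\alpha)z_1>z_*$. Let $\M$ run SP with $s=\lfloor\eta n\rfloor$ with probability $\alpha$, and RP otherwise. (If $\eta n<1$, it always runs RP.) This mechanism is truthful and has welfare at least $1-\alpha$.

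Consider a typical instance. It has $\nu\ge U\ge(\mu-o(1))n$, so the error terms below are uniform over such instances.

Suppose first that $\nu\le z_1n$. Lemma \ref{lem:sp} gives $SW_\SP\ge(\mu-o(1))n$. Its bound is nondecreasing in both $U$ and $\nu$, so it also gives $SW_\SP\ge(\mu+\eta^2/3-o(1))n$ when $\nu\ge z_0n$. In either case, $SW_\SP/\nu\ge1/\rho'-o(1)$. Together with \eqref{eq:rp}, this yields
\[
\frac{SW_\M}\nu\ge\frac\alpha{\rho'}+\frac{1-\alpha}\rho-o(1).
\]

Suppose now that $\nu>z_1n$. Then $z_*<1$, so $1/\rho=z_*/2$. By Lemma \ref{lem:rp},
\[
\frac{SW_\M}\nu\ge\frac{(1-\alpha)z_1}2-o(1).
\]

In both displays, the constant on the right is strictly greater than $1/\rho$. Lemma \ref{lem:typical} now gives $R(\M,\mu)<\rho$.
\end{proof}

\section{Conclusion}
For independent, non-identical values, the bound $1/\mu$ of Gao and Zhang is tight for Random Priority exactly when $\mu\ge1/2$. It is the best bound for truthful mechanisms that do not know the distributions exactly when $\mu\ge3/4$. As $\mu\to0$, truthful use of cardinal values gains a factor tending to $\sqrt2$ over the best ordinal mechanism. In the worst case, the factor tends to $2\sqrt2$ as $n\to\infty$.

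Two remarks concern the scope of these results. First, our upper bounds use independence only in Lemma \ref{lem:typical}. They therefore extend to correlated values whenever atypical instances have probability $o(1/n)$. Second, the comparison with Random Priority concerns asymptotic ratios only. Our mechanisms are not ex-post Pareto efficient, and they do not beat Random Priority on every instance.

The main open problem is whether $\ell(\mu)$ is the optimal truthful ratio for each fixed $\mu<3/4$. It would also be interesting to know whether the worst-case constant $1/4$ can be attained by a truthful mechanism that is ex-post Pareto efficient.

\end{document}
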